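\documentclass[11pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\LOCAL{$\mathcal{LOCAL}$\xspace}
\def\GOSSIP{$\mathcal{GOSSIP}$\xspace}
\def\Rumor{{\sc Rumor}\xspace}
\def\NeighborExchange{{\sc NeighborExchange}\xspace}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ball}{Ball}

\begin{document}

\title{Gossip at Almost Full Speed:\\ Rumor Spreading with Unbounded Messages in
$(1+\epsilon)D+(\log n)^{O(\log(1/\epsilon))}$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much time a network loses when each node may initiate contact with only one neighbor per round (the \GOSSIP model) instead of all of them (the \LOCAL model). Both models allow unbounded messages and local computation. Censor-Hillel, Haeupler, Kelner and Maymounkov showed that $T$ rounds of the \LOCAL model can be simulated in $O(T+\polylog n)$ rounds of the \GOSSIP model. In particular, all-to-all information dissemination takes $O(D+\polylog n)$ rounds in a network with $n$ nodes and diameter $D$.

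We show that the leading constant can be brought arbitrarily close to one. For $0<\eps\le 1/2$ we give a deterministic simulation in $(1+\eps)T+(\log n)^{O(\log(1/\eps))}$ rounds, and hence a dissemination algorithm with the same bound for $T=D$. A node needs to know only $\eps$ and the $O(\log n)$-bit identifiers of itself and its neighbors.

We also show that this tradeoff is optimal up to the constant in the exponent. For every fixed $\eps\le 1/16$ and all large $n$, there is a network in which all-to-all dissemination needs $(1+\eps)D+(\log n)^{\Omega(\log(1/\eps))}$ rounds, even with randomness and full knowledge of the topology. Thus a polylogarithmic additive term is compatible with every fixed leading constant above one, but not with $1+o(1)$.
\end{abstract}

\maketitle

\section{Introduction}

Information in a synchronous network moves at most one edge per round. In the \LOCAL model~\cite{Peleg} it actually moves at this speed, because every node talks to all of its neighbors in every round. The \GOSSIP model is far more frugal: a node may place a single call per round, over which the two parties exchange what they know. The basic task in this model is the \Rumor problem, in which every node starts with a message and has to learn all the others. It needs at least $D$ rounds in a network of diameter $D$, and in the \LOCAL model $D$ rounds are enough.

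Censor-Hillel, Haeupler, Kelner and Maymounkov~\cite{CHKM} proved that the two models are close on every graph. They simulate any $T$-round \LOCAL algorithm in $O(T+\polylog n)$ rounds of gossip, and so solve \Rumor in $O(D+\polylog n)$ rounds. Their simulation floods a sparse spanner of multiplicative stretch slightly above $5$, with each node cycling through its spanner edges. The stretch and the cycling each slow information down by a constant factor. Haeupler~\cite{Haeupler} later gave a deterministic simulation in $O(T\log n+\log^2 n)$ rounds, which is faster for short computations. For long ones, $O(T+\polylog n)$ is still the best published bound that we know of. This leaves open whether placing one call per round really costs a constant factor in speed, and whether $D+\polylog n$ rounds might even suffice.

\subsection{Our results}

We answer both questions. For every fixed $\eps>0$, any $T$-round \LOCAL algorithm can be simulated in $(1+\eps)T+\polylog n$ rounds of the \GOSSIP model. The simulation is deterministic and does not know $n$, $D$ or $T$. It uses the unbounded messages and local computation that the model allows, and it assumes identifiers of $O(\log n)$ bits.

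The degree of the polylogarithm is $O(\log(1/\eps))$, and we prove that degree $\Omega(\log(1/\eps))$ is necessary for small $\eps$, already for \Rumor. In particular, no algorithm solves \Rumor in $D+\polylog n$ rounds on all graphs.

\subsection{Our Techniques}

Logarithms are to base two. For $n\ge4$ and $0<\eps\le1/2$, put
\[
\kappa=\kappa(n,\eps)=\log\Big(2+\frac{\log n}{\log(1/\eps)}\Big).
\]
We always have $\kappa=O(\log\log n)$, so $(1/\eps)^{O(\kappa)}\le(\log n)^{O(\log(1/\eps))}$.

\begin{theorem}\label{thm:main}
For every $0<\eps\le 1/2$ there is a deterministic \GOSSIP algorithm with the following property. In every $n$-node network with $O(\log n)$-bit identifiers, and for every $d$, each node knows the initial messages of all nodes within distance $d$ after
\[
(1+\eps)\,d+(1/\eps)^{O(\kappa)}
\]
rounds. Hence every $T$-round \LOCAL algorithm can be simulated in $(1+\eps)T+(1/\eps)^{O(\kappa)}$ rounds, and \Rumor can be solved in $(1+\eps)D+(1/\eps)^{O(\kappa)}$ rounds.
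\end{theorem}

Using a better spanner in the simulation of~\cite{CHKM} does not give this theorem. A spanner with few edges overall can still have a small dense core that many of its paths cross. Moreover, a node that cycles through just two edges already leaves each of them idle half of the time, while we need a message to move in almost every round.

We therefore let every node call \emph{one fixed neighbor} in almost all rounds of a long time interval. To choose this neighbor, we take a distribution on shortest paths, order the paths randomly, and let each node follow the first path through it. The main step is to show that a typical path can be cut into pieces that are almost all of two kinds. A piece of the first kind has few other paths near it, so nearly all of its edges are in use. A piece of the second kind can be replaced by a nearby path that comes so early in the order that few earlier paths cross it. A small share of the rounds is reserved for changing paths and passing crossings. The minimax theorem then yields one schedule that serves all pairs at a given distance, and a network decomposition lets the nodes find such schedules locally.

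Our second theorem shows that the additive term has the right form.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, whenever $n^{-c}\le\eps\le1/16$, there is a connected $n$-node graph on which every execution of a \GOSSIP algorithm that solves \Rumor takes at least
\[
(1+\eps)D+(1/\eps)^{c\kappa}
\]
rounds, where $D$ is the diameter. This holds even if the algorithm is randomized and knows the graph.
\end{theorem}

The graph contains so many edge-disjoint shortest paths that a fast algorithm leaves one of them entirely unused, and every way around an unused path is substantially longer than the diameter. For fixed $\eps$ we have $\kappa=(1+o(1))\log\log n$, so the two theorems give the following.

\begin{corollary}
Fix $0<\eps\le1/16$. For large $n$, the least $\beta$ such that \Rumor can be solved in $(1+\eps)D+\beta$ rounds in all connected $n$-node networks with $O(\log n)$-bit identifiers is $(\log n)^{\Theta(\log(1/\eps))}$. No algorithm solves \Rumor in $(1+o(1))D+\polylog n$ rounds in all such networks.
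\end{corollary}

\subsection{Related Work}

Calling a uniformly random neighbor solves \Rumor in $O(\phi^{-1}\log n)$ rounds in graphs of conductance $\phi$~\cite{Giakkoupis}. Censor-Hillel and Shachnai~\cite{CS} obtained bounds in terms of weak conductance. The dependence on connectivity was removed in~\cite{CHKM} through the \NeighborExchange problem, in which every node has to learn the messages of its neighbors. That paper solves it in $O(\log^3n)$ rounds, and Haeupler~\cite{Haeupler} solves it deterministically in $O(\log^2n)$ rounds. Haeupler also notes that $O(D+\polylog n)$ rounds can be achieved deterministically, given a deterministic version of the spanner used in~\cite{CHKM}. More recent work studies gossip with small messages~\cite{GK,DMP}, which we do not consider.

Spanners of stretch $(1+\eps)d+\beta$ were introduced by Elkin and Peleg~\cite{EP}; see also Thorup and Zwick~\cite{TZ} and Pettie~\cite{Pettie}. At near-linear size, the constructions of~\cite{EP,Pettie} have $\beta=(\eps^{-1}\log\log n)^{O(\log\log n)}$. The simulation in~\cite{CHKM} uses a spanner from~\cite{Pettie} that reaches polylogarithmic $\beta$ with a larger constant stretch. From~\cite{EP,TZ} we take the idea of replacing a stretch of a path by a shortest path between nearby centers, on $O(\log\log n)$ scales. We also use consistent tie-breaking to limit how shortest paths branch, as in Coppersmith and Elkin~\cite{CE}, and random time offsets to avoid collisions, as in Leighton, Maggs and Rao~\cite{LMR}.

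Spanner lower bounds were applied to gossip in~\cite{CHKM}, where graphs of high girth give a nearly logarithmic bound for \NeighborExchange. Our construction is modeled on the hierarchy of Abboud, Bodwin and Pettie~\cite{ABP}, which extends work of Abboud and Bodwin~\cite{AB} and is related to that of Hesse~\cite{Hesse}. The complete bipartite base case, the alternation of a graph with its mirror image, and the use of convexity to force a path all come from this line of work. In~\cite{ABP} the recursive copies are separated by long plain paths, so the relative loss decreases with the depth of the recursion. We interleave two families of copies instead, which keeps the loss independent of the depth. We then add a further structure to control the diameter.

\section{Preliminaries and Definitions}

\subsection{The Model and Schedules}

The network is an undirected, unweighted graph $G=(V,E)$. Its $n$ nodes have distinct positive identifiers of size $n^{O(1)}$, and each node knows its own identifier and those of its neighbors. In each round, each node may call one neighbor, and it may receive any number of calls. An edge is \emph{active} if one endpoint calls the other. The endpoints of an active edge exchange everything they knew at the start of the round. Running time is measured until every node has its output, and nodes keep relaying after they have theirs.

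A \emph{schedule} lists the calls for a number of rounds. It \emph{carries} $x$ to $y$ if there is a walk from $x$ to $y$ whose edges are active in strictly increasing rounds. This is exactly the condition under which information can get from $x$ to $y$. We use two known algorithms.

\begin{theorem}[Haeupler~\cite{Haeupler}]\label{thm:ne}
There is a deterministic \GOSSIP algorithm by which every node learns the messages of all its neighbors in $O(\log^2n)$ rounds.
\end{theorem}

The calls of one run of this algorithm form the \emph{exchange schedule}. It carries every node to each of its neighbors, so replaying it simulates one \LOCAL round.

\begin{theorem}[Rozho\v{n} and Ghaffari~\cite{RG}]\label{thm:nd}
Given $n$ and $O(\log n)$-bit identifiers, a deterministic \LOCAL algorithm colors any graph on at most $n$ nodes with $O(\log n)$ colors in $\polylog n$ rounds, so that every connected component of a color class has diameter $O(\log n)$.
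\end{theorem}

\subsection{Standard Paths}

For a node or a set of nodes $S$, let $\Ball(S,r)$ be the set of nodes within distance $r$ of $S$. The length $|P|$ of a path is its number of edges.

Give the $i$-th edge of $G$ the weight $1+2^{-i}$. Between any two connected nodes there is then a unique lightest path, which we call \emph{standard}. It is a shortest path of $G$, and its subpaths are standard. Hence the common nodes of two standard paths, if there are any, form a subpath of both.

\section{Covering Distance $B$ in $(1+O(\eps))B$ Rounds}\label{sec:exist}

In this section the graph is known, and we only prove that a good schedule exists. Throughout the section, $1/\eps\ge256$ and $k\ge1$ are integers, and $G$ is a graph, not necessarily connected, with at most $\nu=(1/\eps)^{2^k}$ nodes.

\begin{theorem}\label{thm:exist}
There is an integer $B=(1/\eps)^{O(k)}$, depending only on $\eps$ and $k$, such that $G$ has a schedule of $(1+65\eps)B$ rounds that carries $x$ to $y$ whenever $\dist(x,y)=B$.
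\end{theorem}

Let $\tau=O(\log^2\nu)$ be the length of the exchange schedule, padded so that it depends only on $\nu$. Let $h$ be the least even integer with $h\ge14k$ and $\eps^{h/4}\le\eps^2/\tau$. We set
\[
K=\eps^{-4},\quad N=K^h,\quad M=N+\tau+\lceil8h\log^2\nu\rceil,\quad
L=NM^{133},\quad w=\frac{L}{M^4},\quad \delta=M^{-11}.
\]
Since $\log\nu=2^k\log(1/\eps)$, we have $h=O(k)$ and $L=(1/\eps)^{O(k)}$. Note that $M\ge1/\eps$ and $M^3\ge\tau/\eps^2$.

\subsection{Decomposition of a Shortest Path}

Fix a probability distribution $\mu$ on the directed standard paths of length $L$. There are at most $\nu^2$ such paths. The \emph{mass} of a family of paths is its probability under $\mu$. For a node or a set of nodes $S$, let $p(S)$ be the mass of the paths that meet $S$.

Let $P$ be a path with $\mu(P)\ge\nu^{-3}$. It is its own \emph{window} of depth $0$. A window of depth less than $h$ is cut into $K$ subpaths of equal length, its \emph{children}, which are windows of the next depth. For a window $I$, let $b(I)$ be the mass of the paths that contain $I$ in either direction, and define
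\[
u(I)=p\big(\Ball(I,2|I|)\big),\qquad g(I)=\log\frac{u(I)}{b(I)}.
\]
Thus $g(I)$ compares the traffic near $I$ with the traffic along $I$. A child $J$ of $I$ has $u(J)\le u(I)$ and $b(J)\ge b(I)$. Therefore $0\le g(J)\le g(I)\le3\log\nu$.

A \emph{type} is a triple $(r,U,t)$, where $r\in\{L/K,\dots,L/K^h\}$, $U\in[\nu^{-3},1]$ is a power of two, and $t\in[1,\log\nu]$ is an integer. There are at most $M/2$ types. Each type has two thresholds,
\[
m=2^{-t}U\qquad\text{and}\qquad\theta=2^{-3t}U.
\]
A node $x$ is \emph{heavy} for the type if $p(x)\ge\theta$. The following procedure, started at $I=P$, partitions the edges of $P$ into at most $N$ subpaths, which we call \emph{pieces}.

\begin{quote}\small
\texttt{Split($I$):}
\begin{itemize}
\item[1.] If $g(I)\le128\log M$, output $I$ as a \emph{thin} piece and stop. Otherwise, if $I$ has depth $h$, output it as a \emph{failed} piece and stop.
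\item[2.] Use the type in which $r=|I|/K$, $U$ is the least power of two with $U\ge u(I)$, and $t=\lfloor g(I)/8\rfloor$.
\item[3.] Call a child \emph{heavy} if it contains at least $w$ heavy nodes. The children before the first heavy child form a \emph{run}, and so do those after the last one. If no child is heavy, all children form a single run.
\item[4.] Call a child $J$ \emph{crowded} if $u(J)\ge m$. For each run with at least $\eps^{-3}$ crowded children, output a \emph{jump} of this type. It is the subpath from the start of the first crowded child of the run to the end of the last one.
\item[5.] Call \texttt{Split($J$)} for every child $J$ that is not part of a jump.
\end{itemize}
\end{quote}

In Step~2 we have $t\ge16\log M-1$, and hence
\begin{equation}\label{eq:t}
2^{-t}\le M^{-15}=\delta M^{-4}.
\end{equation}
A jump has length at least $\eps^{-3}r$ and contains fewer than $Kw$ heavy nodes. There are at most $2N/K$ windows of depth less than $h$, so $P$ has at most $4N/K$ jumps.

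For each type, choose among the nodes $x$ with $p(\Ball(x,3r))\ge m$ a maximal set $Z$ whose pairwise distances exceed $7r$. The \emph{forest} of the type is a breadth-first forest rooted at $Z$. An endpoint $x$ of a jump lies in a crowded child $J$, and $\Ball(J,2r)\subseteq\Ball(x,3r)$. By the maximality of $Z$, the node $x$ has depth at most $7r$ in the forest.

The \emph{request} of a jump from $x$ to $y$ consists of its type, the root above $x$ and the root above $y$. A path \emph{makes} the requests of its jumps. Paths of mass below $\nu^{-3}$ make no requests.

\begin{definition}
A request is \emph{rare} if the paths that make it have mass less than $\delta m^2/U$.

An ordered pair of nodes $(x,y)$ is \emph{rare} for a type if both nodes are heavy, $\dist(x,y)\le Kr$, $p(\Ball(x,Kr))\le U$, and the paths that contain both nodes have mass less than $\delta\theta^2/U$.

A path $P$ is \emph{typical} if $\mu(P)\ge\nu^{-3}$, it makes no rare request, and for every type it contains fewer than $w^2$ rare pairs.
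\end{definition}

The next lemma is a counting argument, given in Appendix~\ref{app:typical}.

\begin{lemma}\label{lem:typical}
The typical paths have mass at least $1-3\eps$.
\end{lemma}

\begin{lemma}\label{lem:failed}
The failed pieces of a typical path have total length at most $\eps^2L/\tau$.
\end{lemma}

\begin{proof}
Consider a call \texttt{Split($I$)} that reaches Step~2. Say that a child $J$ \emph{stalls} if the procedure recurses on it and $g(J)>0.9\,g(I)$. We first show that at most $4\eps K$ children stall.

Suppose that $J$ is not crowded. Then $u(J)<2^{-t}U<2^{1-t}u(I)$. Since $g(I)\ge80$,
\[
g(J)\le g(I)+1-t\le\tfrac78\,g(I)+2\le0.9\,g(I).
\]

Suppose that $J$ lies strictly between the first and the last heavy child. There are at least $w^2$ pairs $(x,y)$ of heavy nodes with $x$ in the former and $y$ in the latter, so one of them is not rare. This pair satisfies $\dist(x,y)\le Kr$ and $p(\Ball(x,Kr))\le u(I)\le U$. So the paths through both $x$ and $y$ have mass at least $\delta\theta^2/U$. They are standard, and therefore all contain $J$. By~\eqref{eq:t}, $b(J)\ge\delta2^{-6t}U\ge2^{-7t}U$. As $u(J)\le U$, we get $g(J)\le7t\le0.9\,g(I)$.

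The only children that can stall are thus the first and the last heavy child, and the crowded children of runs without a jump. There are at most $2+2\eps^{-3}\le4\eps K$ of them.

Now pick a window of depth $h$ by descending from $P$ through uniformly random children. Whatever happened before, each step goes to a stalling child with probability at most $4\eps$. Suppose that the final window is a failed piece. Then all $h$ steps were recursive calls. Fewer than $7k\le h/2$ of them did not stall, since otherwise $g$ would have dropped to at most
\[
0.9^{7k}\cdot3\log\nu\le2^{-k}\cdot3\log\nu=3\log(1/\eps)\le128\log M.
\]
So at least $h/2$ steps stalled. This has probability at most $2^h(4\eps)^{h/2}=(16\eps)^{h/2}\le\eps^{h/4}\le\eps^2/\tau$.
\end{proof}

\subsection{The {\tt Express} Schedule}

We now define a random schedule. A \emph{line} is the forest of a type together with a direction, up or down. There are at most $M$ lines.

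\begin{quote}\small
\texttt{Express($G$,$\mu$):}\\
Give every path $Q$ of positive mass an independent exponential clock of rate $\mu(Q)$. The \emph{owner} of a node is the path with the earliest clock among those that contain it.

Give every line an independent uniform offset $o\in\mathbb Z_w$. A node of depth $d\ge1$ in the forest is \emph{due} on an up line in the frames $f\equiv o-d\pmod w$. It is due on a down line in the frames $f\equiv o+d\pmod w$.

Each \emph{frame} $f=0,1,2,\dots$ has $1/\eps+3$ rounds:
\begin{itemize}
\item[1.] \emph{($1/\eps$ express rounds)} Every node calls its successor on its owner, if there is one.
\item[2.] \emph{(Two forest rounds)} Every node that is due on at most two lines calls its parent in the forest of each of them.
\item[3.] \emph{(One exchange round)} Perform the next round of the exchange schedule, which is repeated cyclically.
\end{itemize}
\end{quote}

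\begin{theorem}\label{thm:express}
Let $P$ be a typical path. With probability at least $1-2\eps$, the first $(1+50\eps)L$ rounds of {\rm\texttt{Express}} carry the first node of $P$ to its last node.
\end{theorem}

We describe a route for the message. It follows $P$ along the thin and the failed pieces. Consider a jump from $x$ to $y$, with roots $z$ and $z'$. Let $Q$ be the earliest of the paths that make the same request, and let the first jump of $Q$ with this request go from $x'$ to $y'$. The route goes up the forest from $x$ to $z$ and down to $x'$. It then follows $Q$ to $y'$, and goes up to $z'$ and down to $y$.

We call these four forest paths \emph{transfers}. The parts of the route along $P$ or along such a path $Q$ are \emph{rides}. Each transfer has length at most $7r$. Since $Q$ is a shortest path, its ride has length at most $\dist(x,y)+28r$. The values $r$ of all jumps sum to at most $\eps^3L$. Hence there are at most $N$ rides, of total length at most $(1+\eps^2)L$, and at most $16N/K\le N$ transfers, of total length at most $\eps^2L$. Edges and nodes of the route are always counted with multiplicity.

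An edge of a ride is \emph{fast} if its endpoints have the same owner, and \emph{slow} otherwise. A shortest path contains every edge between two of its nodes, so a fast edge is active in every express round. An edge of a transfer is \emph{blocked} if its deeper endpoint is due on two or more other lines in the frames in which it is due on the line of the transfer. Theorem~\ref{thm:express} follows from three claims.
\begin{itemize}
\item[(a)] With probability at least $1-\eps$, the rides have at most $14\eps^2L/\tau$ slow edges.
\item[(b)] With probability at least $1-\eps$, no edge of a transfer is blocked.
\item[(c)] If both events hold, the route is traversed within $(1+50\eps)L$ rounds.
\end{itemize}

\begin{proof}[Proof of Claim {\rm(a)}]
We use two properties of exponential clocks. The earliest time in a family $\mathcal R$ is exponential with rate $\mu(\mathcal R)$, and it is independent of which member attains it. If $\mathcal A$ is disjoint from $\mathcal R$, then some member of $\mathcal A$ precedes all of $\mathcal R$ with probability at most $\mu(\mathcal A)/\mu(\mathcal R)$.

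Let $I$ be a thin piece, and let $\mathcal R$ be the family of paths that contain it. If an edge of $I$ is slow, then the earlier of the owners of its endpoints contains exactly one endpoint. That path meets $I$, is not in $\mathcal R$, and precedes all of $\mathcal R$. It meets $I$ in a subpath, so it accounts for at most two slow edges of $I$. The expected number of slow edges of $I$ is therefore at most $2p(I)/b(I)\le2\cdot2^{g(I)}\le2M^{128}$. Over all thin pieces this is at most $2NM^{128}\le L/M^4$.

Next consider a jump. Let $\mathcal R$ be the family of paths that make its request, and condition on the identity of the earliest member $Q$. Every slow edge of the ride on $Q$ has an endpoint that $Q$ does not own. If $Q$ does not own a node $v$ of the ride, then a path through $v$ that is not in $\mathcal R$ precedes all of $\mathcal R$. The request is not rare. So if $v$ is not heavy, this has probability at most
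\[
\frac{p(v)}{\mu(\mathcal R)}\le\frac{\theta U}{\delta m^2}=\frac{2^{-t}}{\delta}\le M^{-4},
\]
by~\eqref{eq:t}. The rides have at most $2L$ nodes in total, so such nodes cause at most $4L/M^4$ slow edges in expectation.

By Markov's inequality, the slow edges counted so far number at most $5L/M^3$ with probability at least $1-1/M\ge1-\eps$. The ride on $Q$ is itself a jump of the same type, so it has fewer than $Kw$ heavy nodes. Over all jumps, heavy nodes cause at most $2Kw\cdot4N/K\le8L/M^3$ slow edges. By Lemma~\ref{lem:failed}, failed pieces contribute at most $\eps^2L/\tau$. The total is at most $13L/M^3+\eps^2L/\tau\le14\eps^2L/\tau$.
\end{proof}

\begin{proof}[Proof of Claim {\rm(b)}]
The route does not depend on the offsets. Fix an edge of a transfer and the offset of its line. Each other line makes the deeper endpoint due in the same frames with probability at most $1/w$, independently of the rest. So the edge is blocked with probability at most $(M/w)^2$. A union bound over at most $L$ edges gives $M^{10}/L\le\eps$.
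\end{proof}

\begin{proof}[Proof of Claim {\rm(c)}]
The following bounds hold from any starting round.

A stretch of $j$ consecutive fast edges takes at most $j+3\lceil\eps j\rceil\le(1+3\eps)j+3$ rounds. A slow edge is crossed during the next complete run of the exchange schedule, and so within $2\tau$ frames. We charge each slow edge for the additive $3$ of the stretch after it, which brings its cost to at most $2\tau(1/\eps+3)+3\le3\tau/\eps$. The rides therefore take at most
\[
(1+3\eps)(1+\eps^2)L+3N+\frac{3\tau}{\eps}\cdot\frac{14\eps^2L}{\tau}\le(1+46\eps)L
\]
rounds.

In a transfer, the message waits at most $w$ frames for its first edge. By the definition of the due frames, it then crosses one edge per frame. All transfers together take at most $Nw+\eps^2L\le2\eps^2L$ frames, which is at most $4\eps L$ rounds.
\end{proof}

It remains to remove the distribution $\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
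Identify each directed standard path of length $L$ with its ordered pair of endpoints. By Lemma~\ref{lem:typical} and Theorem~\ref{thm:express}, for every distribution on such pairs some schedule of $(1+50\eps)L$ rounds serves pairs of total mass at least $1-5\eps$. There are finitely many pairs and finitely many schedules of this length. By the minimax theorem there is a single distribution on schedules under which \emph{each} pair at distance $L$ is served with probability at least $1-5\eps$.

Let $j=\eps^{-2}\lceil\log\nu\rceil$ and $B=jL$. Concatenate $(1+12\eps)j$ independent samples from this distribution. The result has $(1+12\eps)(1+50\eps)B\le(1+65\eps)B$ rounds.

Given a pair at distance $B$, cut a shortest path between its nodes into $j$ segments of length $L$. Until the message arrives, each sample moves it across the next segment, except with conditional probability at most $5\eps$. The number of failures is thus dominated by a binomial variable with at most $2j$ trials and mean at most $6\eps j$. The message arrives unless there are more than $12\eps j$ failures. By Hoeffding's inequality, this has probability at most $\exp(-36\eps^2j)<\nu^{-2}$. So some outcome serves all pairs at distance $B$.
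\end{proof}

\section{Simulators for Unknown Networks}

We now turn Theorem~\ref{thm:exist} into a distributed algorithm. The nodes compute several partitions of the network into parts of small diameter, and each part finds a schedule for itself. We obtain the partitions by the standard device of growing the clusters of a network decomposition to different radii. At first we assume a bound on the identifiers.

\begin{lemma}\label{lem:known}
There is an absolute integer constant $C$ with the following property. Let $1/\eps\ge256$ and $k\ge1$ be integers known to all nodes, and suppose that all identifiers are at most $\nu=(1/\eps)^{2^k}$. Then a deterministic \GOSSIP algorithm carries $x$ to $y$ within $(1+68\eps)\dist(x,y)+(1/\eps)^{Ck}$ rounds, for all nodes $x$ and $y$.
\end{lemma}

\begin{proof}
Take $\tau$ and $B$ from Section~\ref{sec:exist}. Let $\chi=O(\log\nu)$ be the bound on the number of colors in Theorem~\ref{thm:nd}, and put
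\[
q=(1+1/\eps)\chi,\qquad\Lambda=(q-\chi)B,\qquad R=(2q+1)\Lambda.
\]
Apply Theorem~\ref{thm:nd} to the graph that joins nodes at distance at most $R$ in $G$. Call the color classes $V_1,\dots,V_\chi$, and call their components \emph{clusters}. Measured in $G$, a cluster has diameter $O(R\log\nu)$, and distinct clusters of one color are more than $R$ apart.

For $i=1,\dots,q$ we define the $i$-th partition. A node $v$ takes the least color $c$ with $\dist(v,V_c)\le i\Lambda$, and it joins the unique cluster of that color within distance $i\Lambda$. The nodes that join one cluster form a \emph{part}.

We claim that every path $S$ of length $\Lambda$ lies inside a single part in at least $q-\chi$ of the partitions. For each color $c$, the values of $\dist(\cdot,V_c)$ on $S$ differ by at most $\Lambda$. So there is at most one $i$ for which some of them are at most $i\Lambda$ and others are not. For all but at most $\chi$ values of $i$, the nodes of $S$ therefore take the same color. They then also join the same cluster, because the clusters they join are within distance $2q\Lambda+\Lambda=R$ of each other.

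The algorithm starts by computing the exchange schedule. It uses this schedule to simulate $R\cdot\polylog\nu$ rounds of the \LOCAL model. In these rounds the nodes compute the coloring, and each node learns the subgraphs induced by its $q$ parts. For each of them, it finds by exhaustive search the lexicographically first schedule that satisfies Theorem~\ref{thm:exist}. All nodes of a part find the same schedule. This setup takes $(1/\eps)^{O(k)}$ rounds.

The algorithm then repeats the following \emph{period}. For $i=1,\dots,q$ in turn, all parts of the $i$-th partition run their schedules in parallel. After that, the exchange schedule is run once. Since $qB=(1+\eps)\Lambda$ and $\tau\le B\le\eps\Lambda$, a period has
\[
q(1+65\eps)B+\tau\le(1+68\eps)\Lambda
\]
rounds.

A shortest path $S$ of length $\Lambda$ consists of $q-\chi$ segments of length $B$. Whenever $S$ lies inside a part, the ends of each segment are at distance exactly $B$ in the induced subgraph, so the message crosses the next segment. One period therefore carries the first node of $S$ to its last node. A period also carries every node to its neighbors. Hence distance $d$ is covered in $\lfloor d/\Lambda\rfloor+\Lambda$ periods, which is at most $(1+68\eps)d+2\Lambda^2$ rounds. Finally, $\Lambda=(1/\eps)^{O(k)}$.
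\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\eps_0$ for the parameter of the theorem, and define $\eps$ by $1/\eps=\lceil128/\eps_0\rceil$. Let $\beta_k=(1/\eps)^{Ck}$. The algorithm runs in phases $k=1,2,\dots$. Phase $k$ starts the algorithm of Lemma~\ref{lem:known} afresh with parameter $k$, and runs it for exactly $t_k=\beta_{k+1}/\eps$ rounds. Nodes keep and forward all messages learned earlier. If $k$ is too small and the instructions of a node are undefined, it places no call.

Let $k_0\ge1$ be the least $k$ for which all identifiers are at most $(1/\eps)^{2^k}$. By Lemma~\ref{lem:known}, a phase $k\ge k_0$ covers every distance up to $d_k=(1-69\eps)t_k$, since $(1+68\eps)d_k+\beta_k\le t_k$.

Consider two nodes at distance $d\ge1$. Let $j>k_0$ be least with $\sum_{k_0<k\le j}d_k\ge d$, and let $d'=d-\sum_{k_0<k<j}d_k$. Using $\beta_j=\eps t_{j-1}$, we see that the message arrives by round
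\begin{align*}
\sum_{k<j}t_k+(1+68\eps)d'+\beta_j
&\le2\sum_{k\le k_0}t_k+\frac{1+\eps}{1-69\eps}\,(d-d')+(1+68\eps)d'\\
&\le(1/\eps)^{O(k_0)}+(1+100\eps)d.
\end{align*}
We have $100\eps\le\eps_0$, $1/\eps\le\eps_0^{-9}$ and $k_0=O(\kappa(n,\eps_0))$. This proves the first statement, and $d=D$ gives the bound for \Rumor.

To simulate a \LOCAL algorithm we gather neighborhoods, as in~\cite{CHKM}. The initial message of a node holds its identifier, its list of neighbors, its input, and any random bits that the simulated algorithm may use. The neighbor lists tell a node when it has heard from all nodes within a given distance. Once it has heard from all nodes within distance $T$, it computes its own state after $T$ rounds.
\end{proof}

\section{A Lower Bound for the \Rumor Problem}

\subsection{Paths with No Short Detour}

Fix an even integer $\ell\ge2$ and an integer $\Delta\ge\ell$. A \emph{layered graph} of length $T$ with state set $X$ is given by permutations $\pi_{z,a}$ of $X$, for $1\le z\le T$ and $a\in\mathbb Z_\Delta$. We require $\pi_{z,a}(x)\ne\pi_{z,a'}(x)$ whenever $a\ne a'$. The nodes are $X\times\{0,\dots,T\}$. For all $x$, $z$ and $a$, an undirected edge with \emph{label} $a$ joins $(x,z-1)$ to $(\pi_{z,a}(x),z)$. These edges form \emph{gap} $z$.

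A \emph{straight path} goes from layer $0$ to layer $T$ using a single label. The $\Delta|X|$ straight paths partition the edges. The \emph{mirror image} of a layered graph uses the inverse permutations in the opposite order, and is again a layered graph.

We define layered graphs $G_k$ of length $\ell^k$ with state sets $X_k$. The graph $G_0$ has $X_0=\mathbb Z_\Delta$ and $\pi_{1,a}(x)=x+a$. Given $G_{k-1}$, write $S=\ell^{k-1}$ and identify $X_{k-1}$ with $\{0,\dots,s-1\}$. Then $G_k$ is defined as follows.
\begin{itemize}
\item A state consists of two \emph{registers} with values in $X_{k-1}$, and four pairs of \emph{counters} modulo $\ell s^2$. The pairs are indexed by the residues modulo $4$.
\item The gaps are divided into \emph{blocks} $1,\dots,\ell$ of $S$ gaps each. In odd blocks the first register is \emph{live} and the second is \emph{frozen}. In even blocks the roles are exchanged.
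\item The frozen register does not change. Along an edge of label $a$, the live register moves as along the corresponding edge of label $a$ in $G_{k-1}$, if the block number is $1$ or $2$ modulo $4$. In the other blocks it moves as in the mirror image of $G_{k-1}$.
\item The counters change only in the \emph{middle gap} of a block, which is its $\lceil S/2\rceil$-th gap. Crossing the middle gap of block $i$ forward adds $(\xi,\xi^2)$ to the pair with index $i\bmod4$, where $\xi$ is the value of the frozen register.
\end{itemize}
These maps are permutations, and different labels give different values of the live register. Since $\ell\le s$, we have $|X_k|=\ell^8s^{18}\le s^{26}$, and so
\begin{equation}\label{eq:size}
|X_k|\le\Delta^{26^k}.
\end{equation}
Along a straight path, each mirrored block undoes the previous change to its live register. So the frozen value in block $i$ of a straight path depends only on $i\bmod4$.

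\begin{lemma}\label{lem:detour}
Let $P$ be a straight path of $G_k$, and let $W$ be a walk from its first to its last node with $b$ backward steps. Call a gap \emph{matched} if $W$ crosses it exactly once, and does so along the edge of $P$. Then at least $\ell^k-2\ell b$ gaps are matched.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, either $b=0$ and $W=P$, or the bound is negative. For $k\ge1$ we may assume $b<S/2$, since otherwise the bound is at most zero.

The first and the last crossing of any gap are forward. For every block $i$ we have:
\begin{itemize}
\item[$(*)$] All steps in earlier blocks precede the first crossing of the middle gap of block $i$. All steps in later blocks follow its last crossing.
\end{itemize}
Indeed, a violation of either statement needs at least $S/2$ backward steps.

So $W$ stays in block $i$ between these two crossings, and the frozen register has the same value $\xi_i$ at all crossings of the middle gap. Their net contribution to the counters is $(\xi_i,\xi_i^2)$. Consider a residue class modulo $4$ that contains $j\ge1$ blocks, and let $\xi$ be the frozen value of $P$ in these blocks. As $W$ and $P$ have the same endpoints, summing over the class gives
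\[
\sum_i\xi_i\equiv j\xi\qquad\text{and}\qquad\sum_i\xi_i^2\equiv j\xi^2\pmod{\ell s^2}.
\]
All four quantities lie in $[0,\ell s^2)$, so both congruences are equalities. Hence $\sum_i(\xi_i-\xi)^2=0$. Thus every $\xi_i$ equals the frozen value of $P$ in block $i$.

Let $W_i$ consist of the steps of $W$ in block $i$, where we record only the layer and the live register. Define $P_i$ likewise. It is a straight path of $G_{k-1}$ or of its mirror image.

Consider the part of $W$ from the last crossing of the middle gap of block $i-1$ to the first crossing of the middle gap of block $i+1$. For $i=1$ we begin at the start of $W$, and for $i=\ell$ we stop at its end. By $(*)$, this part contains all steps in block $i$, and its other steps are in blocks $i\pm1$. In those blocks the live register of block $i$ is frozen. So $W_i$ is a walk. By the previous argument, its endpoints are those of $P_i$.

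Let $b_i$ be the number of backward steps of $W_i$. The induction hypothesis also holds for mirror images, by reversing the walk. So at least $S-2\ell b_i$ gaps are matched for $W_i$ and $P_i$. Since $\sum_ib_i=b$, it remains to show that each such gap $z$ is matched for $W$ and $P$.

The walk $W$ crosses gap $z$ exactly once, with the same live value and the same label as $P$. All its earlier steps are in gaps before $z$, and all later steps are in gaps after $z$. Just before the crossing, the counters have therefore received exactly the net contributions of the middle gaps before $z$, so they agree with those of $P$.

It remains to check the frozen value. If $z$ precedes the middle gap of block $i$, then $W$ stays between these two gaps from its crossing of $z$ until its first crossing of the middle gap. If $z$ follows the middle gap, then $W$ stays between them from its last crossing of the middle gap until it crosses $z$. In both cases, and also when $z$ is the middle gap, the frozen value at the crossing is $\xi_i$. So $W$ uses the edge of $P$.
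\end{proof}

\subsection{Controlling the Diameter}

Let $k\ge2$, $T=\ell^k$ and $\Delta=5T^2$. Put $\lambda=T/(2\ell)$, which is an integer, and $T'=T+2\lambda$. We extend $G_k$ to a graph $H$ in three steps.
\begin{itemize}
\item[1.] Attach a \emph{tail} of $\lambda$ edges to every node of the first and of the last layer. The free ends are the left and right \emph{tips}. The nodes now lie on \emph{levels} $0,\dots,T'$, and each straight path extends to a path between two tips.
\item[2.] For each left tip and right tip that are not joined by an extended straight path, add a new \emph{private path} of $T'$ edges between them, with one node on each level.
\item[3.] Add a path $s_0,\dots,s_{T'}$, the \emph{spine}. Join each node of level $z$ that existed after Step~2 to $s_z$ by its own \emph{spoke} of $\lambda$ edges. All nodes of the spoke have level $z$.
\end{itemize}
We may also attach any number of leaves to $s_{T'/2}$.

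\begin{lemma}\label{lem:H}
The diameter of $H$ is at most $T'+\lambda$. Every schedule that carries each node of $H$ to every other node has at least $T'+2\lambda$ rounds.
\end{lemma}

\begin{proof}
Every node other than an added leaf lies on a spoke. Take two such nodes, on levels $z\le z'$, at distances $\lambda-a$ and $\lambda-a'$ from the spine along their spokes. The route through the spine has length $2\lambda-a-a'+z'-z$.

A second route leaves the first spoke at its other end and goes back to a left tip. It then goes to a right tip from which the end of the second spoke can be reached in $T'-z'$ steps. Every left tip is at distance $T'$ from every right tip, so this route has length $a+z+T'+(T'-z')+a'$. The two lengths sum to $2(T'+\lambda)$, so one of them is at most $T'+\lambda$. An added leaf is within $1+T'/2+\lambda\le T'+\lambda$ of every node. This proves the first statement.

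Suppose that a schedule has fewer than $T'+2\lambda\le2T$ rounds. The nodes of $G_k$ place at most $2T(T+1)|X_k|<\Delta|X_k|$ calls. So there is a straight path $P$ none of whose edges is ever active. Let $x$ and $y$ be its left and right tips. If the schedule carries $x$ to $y$, then there is a simple path $W$ from $x$ to $y$ that avoids the edges of $P$ and has length less than $T'+2\lambda$. The length of $W$ equals $T'$, plus twice the number of backward steps, plus the number of steps along spokes. We reach a contradiction in each of three cases.

If $W$ uses an edge of a spoke, then it both enters and leaves the spine. This takes $2\lambda$ steps along spokes.

If $W$ uses a private path but no spoke, then it visits a left tip other than $x$ or a right tip other than $y$. Without spokes, a path between two distinct left tips must reach level $\lambda$, and the symmetric statement holds for right tips. So $W$ has at least $\lambda$ backward steps.

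Otherwise $W$ consists of the two tails and a path in $G_k$ between the endpoints of $P$. No gap is matched, so Lemma~\ref{lem:detour} gives at least $T/(2\ell)=\lambda$ backward steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c=2^{-58}$, so that $\kappa\ge58$. Let $\ell$ be the largest even integer with $\ell\le1/(8\eps)$. Then $\ell\ge2$ and $1/\eps<8(\ell+2)\le\ell^5$. Let $k=\lfloor(\kappa-1)/7\rfloor$.

After Step~2 there are at most $2T$ levels, each with at most $2|X_k|^2$ nodes. So before leaves are added, $H$ has at most $4T\lambda|X_k|^2+2T\le\Delta|X_k|^2$ nodes. We have $\Delta=5\ell^{2k}\le(1/\eps)^{2k+3}$, and $3(2k+3)26^k\le2^{7k}$ for $k\ge2$. By~\eqref{eq:size},
\[
\Delta|X_k|^2\le\Delta^{3\cdot26^k}\le(1/\eps)^{2^{7k}}\le(1/\eps)^{2^\kappa-2}=n.
\]
Add leaves until there are exactly $n$ nodes.

By Lemma~\ref{lem:H}, we have $D\le T'+\lambda\le2T$, and every execution that solves \Rumor takes at least $D+\lambda$ rounds. This exceeds $(1+\eps)D$ by at least
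\[
\lambda-2\eps T\ge\frac{T}{4\ell}\ge\ell^{k-3}\ge(1/\eps)^{(k-3)/5}\ge(1/\eps)^{\kappa/70}.
\]
The last step uses $k\ge(\kappa-8)/7$ and $\kappa\ge58$.
\end{proof}

\section{Discussion}

Over long distances, one call per round moves information almost as fast as flooding. For fixed small $\eps$, the additive cost of coming within a factor $1+\eps$ is $(\log n)^{\Theta(\log(1/\eps))}$. Several questions remain.

First, our bounds match only up to the constant in the exponent. The constants in our proofs are far apart, and we have not tried to optimize them. Our simulation improves on earlier ones when $T$ exceeds a sufficiently large polylogarithm. It does not improve the bound for \NeighborExchange, which it uses as a subroutine.

Second, the nodes find their schedules by exhaustive search and exchange whole neighborhoods. The model permits both, but an explicit rule with modest local computation would be preferable.

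Finally, the lower bound uses the fact that all nodes start with a message, so that their calls compete. It does not apply to a single message from a single source. We leave open whether that problem can be solved in $D+\polylog n$ rounds in an unknown network.

\appendix

\section{Proof of Lemma~\ref{lem:typical}}\label{app:typical}

\begin{proof}
We show that each of the three conditions fails on paths of mass at most $\eps$. The paths with $\mu(P)<\nu^{-3}$ have mass at most $1/\nu\le\eps$.

\emph{Rare requests.} Fix a type $(r,U,t)$ with root set $Z$. The balls $\Ball(z,3r)$ for $z\in Z$ are more than $r$ apart, so a path of length $L$ meets at most $L/r+1\le2N$ of them. Each ball is met by paths of mass at least $m$. Hence, for every set of nodes $S$,
\begin{equation}\label{eq:net}
\big|\{z\in Z:\Ball(z,3r)\subseteq S\}\big|\le\frac{2N\,p(S)}{m}.
\end{equation}
In particular, $|Z|\le2N/m$.

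Let $z$ be the first root of some request of this type, and fix one window $I$ at which such a request is made. Then $|I|=Kr$, $u(I)\le U$, and $z$ is within distance $7r$ of $I$. Any request of this type with roots $z$ and $z'$, made by any path, has $\dist(z,z')\le Kr+14r$. Therefore
\[
\Ball(z',3r)\subseteq\Ball(I,Kr+24r)\subseteq\Ball(I,2|I|).
\]
By~\eqref{eq:net}, there are at most $2NU/m$ choices for $z'$. So at most $4N^2U/m^2$ distinct requests of this type are made. A rare one is made by paths of mass less than $\delta m^2/U$. Summing over all types, the paths that make a rare request have mass at most $4N^2\delta M\le4M^{-8}\le\eps$.

\emph{Rare pairs.} Fix a type again. A path has $L+1\le2L$ nodes, so $\sum_{x\in S}p(x)\le2L\,p(S)$ for every set $S$. There are thus at most $2L/\theta$ heavy nodes $x$. If $p(\Ball(x,Kr))\le U$, then this ball contains at most $2LU/\theta$ heavy nodes. So the type has at most $4L^2U/\theta^2$ rare pairs, and a random path contains each of them with probability less than $\delta\theta^2/U$.

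Summed over all types, the expected number of rare pairs on a random path is at most
\[
4L^2\delta M=\frac{4w^2}{M^2}\le\eps w^2.
\]
By Markov's inequality, the paths that contain $w^2$ or more rare pairs have mass at most $\eps$.
\end{proof}

\end{document}
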